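# Exact Convergence Rate of Gram Iteration on Multichannel Convolutional Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delattre, Barthélemy and Allauzen bound the spectral norm of a zero-padded convolutional layer by running Gram iteration on its filter and summing absolute values. We determine how fast this bound $s_t$ approaches its limit $\sigma$. For every two-dimensional filter, with any number of channels,
$$\log(s_t/\sigma)=2^{-t}\big(\gamma\, t\log 2+\beta\log t+O(1)\big),$$
where $\gamma\in[0,1/4]$ is rational and $\beta\in\{0,1\}$. Both exponents are described explicitly. The singular values of the spectral density matrix determine $\gamma$, and they also determine $\beta$ when $\gamma>0$. When $\gamma=0$, the singular vectors can change $\beta$. In dimension $d$ we prove a bound that is uniform over filters, with the optimal exponent $(d-1)/4$.

## I. Introduction

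Convolutional layers are the main linear components of neural networks for images. Their spectral norms enter robustness certificates [3] and are controlled during training to improve stability [4]. A certificate needs a guaranteed upper bound on each norm, and the excesses of these bounds multiply across layers.

Gram iteration [2] obtains such a bound by repeated squaring. For zero padding, Delattre, Barthélemy and Allauzen [1, Algorithm 3] run it on the filter itself, and they use the same computation for their *spectral rescaling*. The support of the filter doubles in each direction at every step, so the number of steps governs the cost.

For a dense matrix, equivalence of norms gives a relative error $O(2^{-t})$ after $t$ steps. For a filter, the iterates lie in spaces of growing dimension, and this argument fails. We ask what the true rate is and which features of the filter decide it.

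In this article, we find the worst-case rate in every dimension, see Section IV. We then find the rate of each two-dimensional filter, with no assumption on multiplicities or crossings of singular values, see Section V. The examples of Section VI show that every rational exponent in $[0,1/4]$ occurs, and they exhibit two effects that need more than one channel.

## II. Related Work

The singular values of circular convolutions can be computed by Fourier transform [5]. The spectral density matrix bounds the norm under zero padding [6], and cheaper bounds come from tensor norms of the filter [7]. The first step of Gram iteration on filters is the bound behind AOL layers [8]. The work [1] states quadratic convergence for Gram iteration. Our examples show that its Algorithm 3 can have an error of order $t2^{-t}$.

The error of this algorithm is governed by $\ell^1$ norms of convolution powers, which also measure the maximum-norm stability of difference schemes. For scalar kernels on $\mathbb Z$, Thomée [9] characterized boundedness and Hedstrom [10] found growth rates. Scalar kernels in several variables are studied in [10], [11]. Randles and Saloff-Coste [12, Theorem 1.7] prove boundedness when every peak of the symbol is of positive homogeneous type, and [13] gives refined Gaussian estimates. Matrix symbols in one variable with simple peripheral eigenvalues are treated in [14].

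For a general Hermitian kernel of operator norm one, counting the support bounds the $\ell^1$ norm of the $m$-th power by $O(m^{d/2})$. Carne's Gaussian estimate [15] improves this to $O((m\log m)^{d/4})$. To our knowledge, neither the optimal exponent nor the order of growth for general Hermitian matrix kernels on $\mathbb Z^2$ has been published.

Our proofs borrow three ideas. Bounding impulse responses through Hankel matrices follows Boyd and Doyle [16]. Decomposing along Puiseux roots follows Phong and Stein [17]. Cutting a curved band into parallelograms comes from Bochner–Riesz theory [18].

## III. Background on Convolutional Layers

### A. Notations

A filter $K\neq0$ of width $k$ in dimension $d$ is a family of real or complex $c_{\rm out}\times c$ matrices $K_n$, indexed by a cube of $k^d$ points of $\mathbb Z^d$. The stride is one. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, we set
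$$E(\theta)=\sum_nK_ne^{in\cdot\theta},\qquad \sigma=\max_{\theta\in\mathbb T^d}\|E(\theta)\|_2 .$$
The matrix $E$ is the spectral density matrix. The number $\sigma$ is the supremum, over input sizes, of the spectral norm of the zero-padded layer.

The Wiener norm of a matrix function on $\mathbb T^d$ is
$$\|F\|_A=\max_i\sum_{l,n}|\widehat F_{li}(n)| .$$
We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both directions hold. Constants may depend on the filter, except in the upper bounds of Theorem 1.

### B. Gram iteration on filters

One step convolves the adjoint of the current filter with that filter, keeping the full support. After $t\ge1$ steps the density is $(E^*E)^m$, with $m=2^{t-1}$. The algorithm returns $s_t=\|(E^*E)^m\|_A^{2^{-t}}$. Define
$$P=E^*E/\sigma^2,\qquad Q=I-P,\qquad \kappa_m=\|P^m\|_A .$$
Then $0\preceq Q\preceq I$, and
$$\log(s_t/\sigma)=2^{-t}\log\kappa_{2^{t-1}} .\tag{1}$$
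The Wiener norm dominates the spectral radius. Together with Parseval's identity and Cauchy–Schwarz, this gives
$$1\le\kappa_m\le\sqrt c\,(2mk)^{d/2}.\tag{2}$$

## IV. Worst-Case Rate of Gram Iteration

All proofs are given in the Appendix.

**Theorem 1.** *For $d\ge2$, every filter satisfies*
$$\kappa_m\le C_d\,c\,k^{d/2}\,m^{(d-1)/4}\qquad(m\ge1),$$
*where $C_d$ depends only on $d$. For $d=1$, $\kappa_m\le C_1c^2k$. In every dimension, some real single-channel filter of width $5$ has $\kappa_m\asymp m^{(d-1)/4}$.*

For images, the output of the algorithm therefore encloses its limit:
$$\big(C_2\,c\,k\,2^{t/4}\big)^{-2^{-t}}s_t\le\sigma\le s_t .$$

## V. Exact Rate for Two-Dimensional Filters

Let $d=2$. Let $\lambda_1\ge\dots\ge\lambda_c\ge0$ be the eigenvalues of $Q$, and let $e_0=1,e_1,\dots,e_R$ be those of their elementary symmetric functions that are not identically zero. The $e_j$ are nonnegative trigonometric polynomials.

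### A. The polynomial exponent

A *chart* at $\theta_0$ is a system of coordinates $\theta=\theta_0+x\xi_1+y\xi_2$, with $\xi_2\in\mathbb Z^2$, in which each $e_j(0,y)$ vanishes at $y=0$ to the same order as $e_j$ does at $\theta_0$. This condition excludes only finitely many directions $\xi_2$. Replacing $\xi_1$ by $-\xi_1$ gives the *mirror* chart.

By the Weierstrass preparation theorem and Puiseux's theorem, for small $x>0$ and small $y$,
$$e_j(x,y)=U_j(x,y)\prod_{\rho\in Z_j}(y-\rho(x)),\qquad U_j(0,0)\ne0 .\tag{3}$$
Here $U_j$ is analytic and $Z_j$ is a finite multiset of convergent complex Puiseux series. We write $\operatorname{ord}$ for the lowest exponent of a series, with $\operatorname{ord}0=\infty$. All roots have order at least one.

A *ridge* is the real part $u$ of one of these roots. For a ridge $u$, set
$$b=\operatorname{ord}(x^2u''),\qquad A_j=\max_{\rho\in Z_j}\operatorname{ord}(\rho-u),$$
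$$q_j(a)=\sum_{\rho\in Z_j}\min\{a,\operatorname{ord}(\rho-u)\},\qquad \nu_j=q_j-q_{j-1},$$
with $A_j=0$ if $Z_j$ is empty. A real number $a$ is *admissible* for $(u,j)$ if $b<a\le A_j$. We will see that $\nu_j(a)\ge1$ in that case. Define
$$g_{u,j}(a)=\frac{a-b}{2\nu_j(a)},\qquad \gamma=\sup g_{u,j}(a).\tag{4}$$
The supremum runs over all charts, ridges, indices and admissible $a$. It is zero if nothing is admissible.

The formula has a geometric meaning. At distance $r$ from $\theta_0$, a band of width $r^a$ around the ridge splits into about $r^{-(a-b)/2}$ parallelograms. At typical points of the band, $\lambda_j\asymp r^{\nu_j(a)}$. This eigenvalue shapes $P^m$ when $m\asymp r^{-\nu_j(a)}$, and the number of parallelograms is then $m^{g_{u,j}(a)}$.

### B. The logarithmic exponent

If $\gamma>0$, set $\beta=1$ when some $g_{u,j}$ equals $\gamma$ on an interval of positive length, and $\beta=0$ otherwise.

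If $\gamma=0$, we use the whole matrix $Q$. In a chart, for a weight $w=(w_1,w_2)$ with $0<w_1\le w_2$, let
$$\Lambda_w(X,Y)=\lim_{\epsilon\downarrow0}\big(I+\epsilon^{-1}Q(\epsilon^{w_1}X,\epsilon^{w_2}Y)\big)^{-1}.\tag{5}$$
This limit exists almost everywhere and is a rational matrix function. Call $w$ *mixed* if $\partial_X\partial_Y\Lambda_w\not\equiv0$. Set $\beta=1$ when some chart has infinitely many mixed weights, and $\beta=0$ otherwise.

### C. Convergence rate

**Theorem 2.** *For every two-dimensional filter, $\gamma$ is a rational number in $[0,1/4]$, and*
$$\kappa_m\asymp m^\gamma(\log m)^\beta\qquad(m\ge2).$$
*Consequently, $\log(s_t/\sigma)=2^{-t}(\gamma\,t\log2+\beta\log t+O(1))$.*

**Corollary 1.** *Two filters whose density matrices have the same singular values at every frequency have the same $\gamma$. If $\gamma>0$, they also have the same $\beta$. With one input channel, $\gamma>0$ implies $\beta=0$.*

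Spectral rescaling [1] multiplies every channel that the filter uses by a factor at least $1/s_t$. The rescaled density thus has norm at least $\sigma/s_t$, with equality for one input channel. Theorem 2 therefore also bounds the gain lost by this rescaling.

If $E$ is Hermitian and $\sigma=1$, then $P^m=E^{2m}$. Hence a Hermitian system of difference equations on $\mathbb Z^2$ with $\sigma=1$ is stable in the maximum norm if and only if $\gamma=\beta=0$.

## VI. Examples

If the top singular value is simple at each peak and has a nondegenerate Hessian there, then no $a$ is admissible and only $w=(1/2,1/2)$ is mixed. The dense-matrix bound $O(2^{-t})$ then holds. Slower rates come from degenerate peaks.

The following filters are all real. Let $E_1$ be the density of the high-pass filter
$$\frac1{64}\begin{pmatrix}-9&-6&-1\\-6&44&-6\\-1&-6&-9\end{pmatrix}.$$
For integers $A>b\ge2$, put $f_b=\cos\theta_2-\cos^b\theta_1$. Also put
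$$H=\begin{pmatrix}f_2&\cos^4\theta_1\\0&f_2\end{pmatrix},\qquad v=\begin{pmatrix}1-e^{i\theta_1}\\1-e^{i\theta_2}\end{pmatrix}.$$

**Theorem 3.** *The orders of growth in Table I hold.*

**Table I.** Growth of $\kappa_m$ for five filters.

| Density | Channels | Order of $\kappa_m$ |
|---|---|---|
| $E_1$ | 1 | $m^{1/4}$ |
| $E_2=1-\frac15(f_b^2+\cos^{2A}\theta_1)$ | 1 | $m^{(A-b)/(4A)}$ |
| $E_3=I-\frac19H^\top H$ | 2 | $m^{1/8}\log m$ |
| $E_4=\operatorname{diag}(1,\,1-\frac18v^*v)$ | 2 | $1$ |
| $E_5=I-\frac18vv^*$ | 2 | $\log m$ |

So a $3\times3$ filter attains the worst case, and every rational $\gamma\in[0,1/4]$ occurs. By Corollary 1, the rate of $E_3$ is impossible with one channel. The $3\times3$ filters $E_4$ and $E_5$ have the same singular values and different rates, so the hypothesis $\gamma>0$ in that corollary is needed.

## VII. Conclusion

We determined the worst-case rate of Gram iteration on filters in every dimension, and the rate of each multichannel filter in dimension two. Curved near-maxima of the singular values cost a factor $t$ over the dense-matrix bound. In their absence, the loss is at most a factor $\log t$.

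We have not determined the rate of individual multichannel filters for $d\ge3$. It would be interesting to know whether the singular values still decide the polynomial exponent there.

## Appendix

### A. Resolvent and Wiener norm estimates

For $m\ge4$, let $\Gamma_m$ be the triangle with vertices $1/m$ and $1/m+(-3\pm i)/2$. It encloses $[-1,0]$. On its slanted sides, $z=1/m+s(-3\pm i)/2$ with $0\le s\le1$, and
$$|z|\asymp\operatorname{dist}(z,[-1,0])\asymp 1/m+s,\qquad |1+z|\le1+1/m-s/4 .$$
On its vertical side, $|z|\asymp\operatorname{dist}(z,[-1,0])\asymp1$ and $|1+z|\le2^{-1/2}$. Thus $\int_{\Gamma_m}|1+z|^m|dz|/|z|$ is bounded by an absolute constant. With $F_z=z(z+Q)^{-1}$, Cauchy's formula gives
$$P^m=\frac1{2\pi i}\oint_{\Gamma_m}(1+z)^mF_z\frac{dz}z,\qquad \kappa_m\le C\max_{z\in\Gamma_m}\|F_z\|_A .\tag{6}$$

In all upper bounds, $z\in\Gamma_m$ and $\epsilon=|z|$, so $1/m\lesssim\epsilon\le2$. For $\lambda\in[0,1]$ we have $|z+\lambda|\asymp\epsilon+\lambda$, with absolute constants. In particular $\|F_z\|_2\le C$. We write
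$$F_z=N/D,\qquad N=z\operatorname{adj}(z+Q),\qquad D=\det(z+Q),$$
$$V=\det(I+Q/\epsilon)=\sum_j\epsilon^{-j}e_j .$$
Then $\|N\|_2\lesssim|D|\asymp\epsilon^cV$.

**Lemma 1.** *Let $h=p/q$ on $\mathbb T$, where $p$ and $q$ are trigonometric polynomials of degree at most $n$, $p$ is vector-valued, and $q$ is scalar without zeros. Then*
$$\sum_l|l|\,\|\widehat h(l)\|_2^2\le4n\sup\|h\|_2^2 .$$
*If $h$ is scalar, then $\|h\|_A\le(8n+1)\sup|h|$.*

*Proof.* Consider the Hankel operator sending $f$ in the Hardy space $H^2$ to the negative-frequency part of $hf$. Its norm is at most $\sup\|h\|_2$. It vanishes on $e^{in\theta}qH^2$, so its rank is at most $2n$.

Its squared Hilbert–Schmidt norm is $\sum_{l<0}|l|\|\widehat h(l)\|_2^2$. In the scalar case, summing along its diagonal and first superdiagonal bounds $\sum_{l<0}|\widehat h(l)|$ by twice its trace norm. Apply the same argument to $h(-\theta)$. ∎

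**Lemma 2.** *Let $T:[-1,1]^2\to\mathbb R^2$ be affine, with image of diameter at most $M$. If $\max V\circ T\le M\min V\circ T$, then $\|F_z\circ T\|_{C^2}\le C(K,M)$.*

*Proof.* Restrict a trigonometric polynomial of bounded degree to a segment of bounded length, parametrized by $[-1,1]$. The restriction $f$ solves a monic linear differential equation of bounded order with bounded constant coefficients. Compactness of the coefficients and of the normalized initial data gives $\sup|f'|\le C\sup|f|$.

Applying this twice bounds the $C^2$ norms of $N\circ T$ and $D\circ T$ by $C\min|D\circ T|$. The quotient rule concludes. ∎

For functions on $\mathbb R^2$, $\|\cdot\|_A$ denotes the $L^1$ norm of the Fourier transform. It is invariant under invertible affine maps and, by Plancherel's theorem, is controlled by the Sobolev norm of order two. Hence *a function with bounded support and bounded $C^2$ norm in some affine coordinates has bounded Wiener norm*. For functions supported in a fixed compact set, this norm controls the Wiener norm of the periodization. It therefore suffices to estimate $F_z$ near each point of $\mathbb T^2$.

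We fix a smooth even function $0\le\phi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We put $\psi(x)=\phi(x)-\phi(2x)$. Sums over $r$ and $\delta$ run over powers of two.

### B. Proof of Theorem 1

*Upper bound.* By (2), we may assume $m\ge4$. For $d=1$, apply Lemma 1 to each entry of $F_z$ and use (6).

Let $d\ge2$, $B=k/\sqrt\epsilon$ and $S=(\epsilon+Q)^{-1/2}$. Let $\partial$ be a coordinate derivative. Bernstein's inequality gives $\|\partial^lQ\|_2\le k^l$, so $\|S(\partial^lQ)S\|_2\le C_lB^l$ for $l\ge2$.

This also holds for $l=1$. Indeed, for a fixed unit vector $v$, the function $f=v^*Qv$ is nonnegative and $|\partial^2f|\le k^2$. Therefore
$$|\partial f|\le k\sqrt{2f}\le B(\epsilon+f).$$

Now $(z+Q)^{-1}=SUS$ with $\|U\|_2\le C$. Expanding the derivatives of the inverse gives $\|\partial^lF_z\|_2\le C_lB^l$.

Let $h$ be a column of $F_z$. In the differentiated variable, $\partial^lh$ has the form of Lemma 1 with $n\le(l+1)ck$. Apply the lemma for $l=0$ and $l=d$, integrate over the other variables, and sum over the coordinates. This yields
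$$\sum_{n\in\mathbb Z^d}(1+|n|)(1+|n|/B)^{2d}\,\|\widehat h(n)\|_2^2\le C_d\,ck .$$
The reciprocals of these weights sum to at most $C_dB^{d-1}$. Cauchy–Schwarz over positions and channels gives
$$\|F_z\|_A\le C_d\sqrt c\,\sqrt{ck}\,B^{(d-1)/2},$$
and (6) concludes.

*Sharpness.* For $d=1$, use (2). For $d\ge2$, take $E=1-f^2/(4d^2)$ with $f=\sum_i\cos\theta_i-d+\frac12$. On $\{f=0\}$, all cosines are at least $1/2$, the gradient is nonzero, and the Hessian is negative definite. So a piece of this set is a graph $\theta_d=u(\theta')$ with $\det\nabla^2u\neq0$. Locally uniformly,
$$P^m(\theta',u(\theta')+m^{-1/2}Y)\longrightarrow e^{-p(\theta')Y^2},\qquad p>0 .$$

Choose a test function $\alpha_1(\theta')\alpha_2^{(d)}(Y)$ of small support that pairs nontrivially with this limit. Stationary phase [19, Ch. VIII] gives
$$\Big|\int\alpha_1\,e^{i(n'\cdot\theta'+n_du)}\,d\theta'\Big|\lesssim(1+|n_d|)^{-(d-1)/2},$$
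uniformly in $n'$. The pairing with any character $e^{in\cdot\theta}$ is thus at most a constant times
$$(1+|n_d|)^{-(d-1)/2}\min\{1,|n_d/\sqrt m|^d\}\lesssim m^{-(d-1)/4}.$$
Expanding $P^m$ in characters gives $\kappa_m\gtrsim m^{(d-1)/4}$. ∎

### C. Proof of Theorem 2 when $\gamma>0$

**Step 1: limits near a ridge.** Fix a chart, a ridge $u$ and $a\ge1$. Substitute
$$x=rX,\qquad y=u(rX)+\delta Y,\qquad\delta=r^a,$$
and let $r\to0$. By (3), $r^{-q_i(a)}e_i$ converges locally uniformly to a function $p_i(X,Y)$. This function is a polynomial in $Y$, and it is nonconstant in $Y$ exactly when $a\le A_i$. All $p_i$ are positive on a region $(1,2)\times(Y_0,\infty)$, where we now work.

Since $e_i\asymp\lambda_1\cdots\lambda_i$, we get $\lambda_i\asymp r^{\nu_i(a)}$ on compact subsets. Hence $\nu_1(a)\le\dots\le\nu_R(a)$. If $Z_j$ is nonempty, then $\lambda_j(\theta_0)=0$. Eigenvalues are Lipschitz, so $\nu_j(a)\ge1$.

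Let $a$ be admissible for $(u,j)$. Replace $j$ by the smallest index with $a\le A_j$. This can only increase $g_{u,j}(a)$. Let $i_0+1,\dots,i_1$ be the indices with $\nu_i(a)=\nu_j(a)$. For these indices, the $n$-th elementary symmetric function of the $\lambda_i$ is $(1+o(1))e_{i_0+n}/e_{i_0}$. So the numbers $r^{-\nu_j(a)}\lambda_i$ converge to continuous functions $\ell_i(X,Y)$ with elementary symmetric functions $p_{i_0+n}/p_{i_0}$.

By minimality of $j$, the quotient $p_j/p_{i_0}$ depends on $Y$. So does the multiset $\{\ell_i\}$. Distinct real exponentials are linearly independent, so there is $\tau>0$ for which $\sum_ie^{-\tau\ell_i}$ depends on $Y$.

Define $r$ by $mr^{\nu_j(a)}=\tau$. Every eigenvalue outside this group has $m\lambda_i\to\infty$ or $m\lambda_i\to0$. Therefore
$$\operatorname{tr}P^m\longrightarrow c-i_1+\sum_ie^{-\tau\ell_i(X,Y)} .$$
We can thus fix test functions $\alpha_1,\alpha_2$, with $\int\alpha_2=0$, such that for all large $m$
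$$\Big|\iint\operatorname{tr}P^m(rX,u(rX)+\delta Y)\,\alpha_1(X)\alpha_2(Y)\,dX\,dY\Big|\gtrsim1 .\tag{7}$$

**Step 2: lower bounds.** Van der Corput's lemma [19, Ch. VIII] states that $|\int e^{i\Theta}\alpha_1|\lesssim(\min_{[1,2]}|\Theta''|)^{-1/2}$ for a real phase $\Theta$. Replace $\operatorname{tr}P^m$ in (7) by a character $e^{i(\omega_1x+\omega_2y)}$. The phase in $X$ has $|\Theta''|\asymp r^b|\omega_2|$, and $|\widehat\alpha_2(s)|\lesssim\min(1,|s|)$. So the integral is at most
$$C(\delta/r^b)^{1/2}\min\{|\delta\omega_2|^{1/2},|\delta\omega_2|^{-1/2}\}.\tag{8}$$
As $\|\operatorname{tr}P^m\|_A\le c\kappa_m$, we obtain three conclusions.

(i) For every admissible $a$, (7) and (8) give $\kappa_m\gtrsim m^{g_{u,j}(a)}$. By Theorem 1, $\gamma\le1/4$.

(ii) Suppose $b<\infty$ and some $A_j=\infty$, with $j$ minimal. Let $n_i$ be the multiplicity of $u$ in $Z_i$. As $a\to\infty$, $g_{u,j}(a)\to1/(2n_j)$, and larger indices give no larger limit. Fix a small $r$ and let $\delta=(\tau/m)^{1/n_j}\to0$. Then $\delta^{-n_i}e_i$ tends to $Y^{n_i}$ times a nonvanishing function of $X$. Step 1 applies with $\delta^{n_i}$ in place of $r^{q_i(a)}$, and (8) gives $\kappa_m\gtrsim m^{1/(2n_j)}$.

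(iii) Suppose $g_{u,j}=\gamma$ on an interval. Choose a compact subinterval $J$ of positive length that avoids all $\operatorname{ord}(\rho-u)$, and on which each $\nu_i-\nu_{i'}$ vanishes everywhere or nowhere. Passing to the minimal $j$ preserves $g_{u,j}=\gamma$. The limits in Step 1 are then independent of $a\in J$, and the convergence is uniform in $a$.

As $a$ runs over $J$, the number $r=(\tau/m)^{2\gamma/(a-b)}$ passes through $\asymp\log m$ powers of two. The corresponding $\delta=r^b(\tau/m)^{2\gamma}$ form a geometric progression. So the bounds (8) sum to $O(m^{-\gamma})$, uniformly in the character. Summing (7) gives $\kappa_m\gtrsim m^\gamma\log m$.

Let $\gamma_{\mathcal C}$ be the supremum in (4) for one chart $\mathcal C$. Each $g_{u,j}$ is continuous, tends to zero at $b$, and consists of finitely many quotients of affine functions with rational coefficients and breakpoints. Hence $\gamma_{\mathcal C}$ is rational. If positive, it is attained or is a limit at infinity. By (i) and (ii),
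$$\kappa_m\gtrsim m^{\gamma_{\mathcal C}}.\tag{9}$$

**Step 3: the size of the determinant.** Fix a chart and a small dyadic $r_0$. Since $\|F_z\|_A$ is bounded when $\epsilon$ is bounded below, we assume $\epsilon$ small and put $L=\log(1/\epsilon)$. Add $u=0$ to the list of ridges.

Consider a strip $r/4\le x\le4r$, $|y|\le4r_0$, with $\epsilon\le r\le r_0$. Each of the finitely many Puiseux series $h$ involved satisfies $|h|\asymp r^{\operatorname{ord}h}$ and $r|h'|+r^2|h''|\lesssim r^{\operatorname{ord}h}$ on it.

Let $n_u(r)$ be the supremum of $1$ and of the numbers $r^{-(a-b)/2}$, over all $j$ and admissible $a$ with $r^{\nu_j(a)}\ge\epsilon$. By (4),
$$n_u(r)\le\epsilon^{-\gamma_{\mathcal C}}.\tag{10}$$
With the convention $r^\infty=0$, define
$$\delta_u=\max\{\epsilon,\,r^b/n_u(r)^2\},\qquad d_u=\sqrt{(y-u(x))^2+\delta_u^2},$$
$$M_u(\delta)=\max_{0\le j\le R}\epsilon^{-j}\prod_{\rho\in Z_j}\max\{\delta,r^{\operatorname{ord}(\rho-u)}\}.$$
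The function $M_u$ is nondecreasing, and $M_u(2\delta)\lesssim M_u(\delta)$.

*It is constant on $[\epsilon,\delta_u]$.* Otherwise, on some subinterval, the maximum is attained by one strictly increasing term $j\ge1$. An interior point $\delta=r^a$ of that subinterval has $b<a\le A_j$. Comparing term $j$ with term $j-1$ gives $r^{\nu_j(a)}\ge\epsilon$. Then $n_u(r)^2\ge r^b/\delta$, which contradicts $\epsilon<\delta<\delta_u$.

We claim that
$$V\asymp M_u(d_u)\quad\text{wherever}\quad d_u\le4\min_vd_v,\tag{11}$$
where $v$ ranges over the ridges. The upper bound follows from (3) and the triangle inequality.

For the lower bound, moving $y$ by $O(\epsilon)$ changes $V$ and each $d_v$ by bounded factors. We may therefore assume that $y$ is at distance at least $\epsilon$ from all ridges, while $d_u\lesssim\min_vd_v$. Let $v$ now be the nearest ridge. Every root has $|y-\rho|\ge|y-v|$, so
$$|y-\rho|\asymp\max\{|y-v|,|\rho-v|\}.$$
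Thus $V\asymp M_v(|y-v|)\asymp M_v(d_v)$, by the constancy just proved. Finally, $d_u\lesssim d_v$ and $|u-v|\le d_u+d_v\lesssim d_v$ give $M_u(d_u)\lesssim M_v(d_v)$. This proves (11).

**Step 4: covering by parallelograms.** Put
$$\pi_u=\prod_v\phi(d_u/d_v),\qquad\chi_u=\pi_u\Big/\sum_v\pi_v .$$
The denominator is at least one, and $d_u\le2\min_vd_v$ on the support of $\chi_u$. For $x>0$, split $\psi(x/r)\phi(y/r_0)F_z$ with the cutoffs $\chi_u\psi(d_u/\delta)$. Only $O(L)$ values of $\delta$ occur, and all are at least $\delta_u/2$.

Split each piece again, with a smooth partition of unity in $x$ at scale $r/n$, where $n=(1+r^b/\delta)^{1/2}$. This creates $O(n)$ parts. For the part centered at $x_0$, use the affine coordinates
$$x=x_0+\frac rnX,\qquad y=u(x_0)+u'(x_0)(x-x_0)+\delta Y .$$
Since $(r/n)^2|u''|\lesssim\delta$, the function $(y-u(x))/\delta-Y$ is bounded in $C^2$. Near the support of the part, the first two derivatives of $y-v(x)$ are then $O(\delta+|u-v|)=O(d_v)$, for every ridge $v$.

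It follows that the cutoff has bounded support and bounded $C^2$ norm in $(X,Y)$. Moreover, each point of its support is the center of a square of fixed size on which every $d_v$ varies by a factor at most $\sqrt2$. By (11) and Lemma 2, $F_z$ is bounded in $C^2$ on that square. So each part has Wiener norm $O(1)$. Summing over $\delta$, the strip contributes $O(L+\sum_un_u(r))$.

The side $x<0$ is handled by the mirror chart. On the remaining strip $|x|\lesssim\epsilon$,
$$V(x,y)\asymp V(0,y)\asymp\max_j\epsilon^{-j}|y|^{\#Z_j}.$$
Lemma 2 applies to the piece $|y|\lesssim\epsilon$ and to each of the $O(L)$ dyadic pieces in $y$. Altogether,
$$\|\phi(x/r_0)\phi(y/r_0)F_z\|_A\lesssim L^2+\sum_u\ \sum_{\epsilon\le r\le r_0}n_u(r),\tag{12}$$
where $u$ ranges over the ridges of both charts.

**Step 5: summation.** Choose one chart and its mirror at each point. Finitely many of the resulting neighborhoods cover $\mathbb T^2$. Let $\gamma'$ be the largest $\gamma_{\mathcal C}$ among their charts. By (6), (10) and (12), $\kappa_m\lesssim m^{\gamma'}\log m+\log^2m$.

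Comparison with (9) gives $\gamma=\gamma'$. Thus $\gamma$ is rational, any such choice of charts computes it, and
$$m^\gamma\lesssim\kappa_m\lesssim m^\gamma\log m .$$
Together with (iii), this settles the case $\beta=1$.

Suppose $\beta=0$, and fix $(u,j)$ with $b<A_j$. The function $h(a)=\gamma\nu_j(a)-(a-b)/2$ is continuous, nonnegative and piecewise affine for $b\le a\le A_j$. It has finitely many pieces and finitely many zeros $a_i$. Therefore $h(a)\gtrsim\min\{1,\min_i|a-a_i|\}$.

Put $s=\log(1/r)$. Since $\nu_j$ is Lipschitz, whenever $s\nu_j(a)\le L$ we have
$$\gamma L-\frac{s(a-b)}2=\gamma\big(L-s\nu_j(a)\big)+sh(a)\gtrsim\min\Big\{s,\ \min_i|L-s\nu_j(a_i)|\Big\}.$$
The values of $s$ form an arithmetic progression, and $\nu_j(a_i)\ge1$. Exponentiating and summing finitely many geometric series gives $\sum_rn_u(r)\lesssim L+\epsilon^{-\gamma}$. By (6) and (12), $\kappa_m\lesssim m^\gamma$. ∎

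### D. Proof of Theorem 2 when $\gamma=0$

**Step 1: the set of mixed weights.** Fix a chart and $0\le w_1\le w_2$. Give weight $1$ to $z$, weight $w_1$ to $x,x'$, and weight $w_2$ to $y,y'$. For an analytic germ $f$, let $\operatorname{val}_wf$ be the least weight of a monomial occurring in it. A subset of $\mathbb N^n$ has finitely many minimal elements. So $f$ is a finite sum of its minimal monomials times analytic germs, and $\operatorname{val}_wf$ is a minimum of finitely many affine functions of $w$.

Substitute $z=\epsilon$, $x=\epsilon^{w_1}X$, $y=\epsilon^{w_2}Y$, and likewise for $x',y'$. A nonzero germ becomes $\epsilon^{\operatorname{val}_wf}(f_w+o(1))$ with $f_w\not\equiv0$. Variables of weight zero are kept small.

Since $F_\epsilon$ is bounded, $\operatorname{val}_wN\ge\operatorname{val}_wD$. The limit (5) equals $N_w/D_w$ in case of equality, and zero otherwise. This also defines $\Lambda_w$ and mixed weights when $w_1=0$.

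Consider the mixed difference
$$\Box F_z=F_z(x,y)-F_z(x',y)-F_z(x,y')+F_z(x',y').$$
Let $\widetilde N$ be its numerator over the product of the four denominators, and set
$$\Phi(w)=\operatorname{val}_w\widetilde N-4\operatorname{val}_wD,$$
with $\Phi=\infty$ if $\widetilde N=0$. At almost every rescaled point, $\|\Box F_\epsilon\|_2\asymp\epsilon^{\Phi(w)}$. Since $\|\nabla F_\epsilon\|\lesssim1/\epsilon$, we obtain $\Phi(w)\ge\max\{0,w_2-1\}$. The set $\mathcal W$ of mixed weights is exactly $\{\Phi=0\}$.

Fix $w_1$. For all but finitely many $w_2$, both $\operatorname{val}_wN$ and $\operatorname{val}_wD$ are locally affine in $w_2$, and they are either unequal or locally identical. In the first case, $\Lambda_w=0$. In the second, $N_w$ and $D_w$ contain the same single power of $Y$, so $\Lambda_w$ does not depend on $Y$. Hence $\mathcal W$ meets each vertical line in a finite set. It is therefore a finite union of points and bounded nonvertical segments.

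Because $\Phi$ is piecewise affine and grows linearly, $\Phi(w)\gtrsim\operatorname{dist}(w,\mathcal W\cup\{0\})$. Dyadic pairs $(r,\delta)=(\epsilon^{w_1},\epsilon^{w_2})$ correspond to a grid of mesh $(\log2)/L$ in $w$. Consequently,
$$\sum_{\delta\le r\le1}\epsilon^{\Phi(w)}\lesssim L^\beta.\tag{13}$$

Define $\Phi_0(s)$ in the same way from the simple difference $F_z(x,y)-F_z(x',y')$, at the weight $w=(s,s)$. Then $\Phi_0(s)\ge\max\{0,s-1\}$, and $\Phi_0(s)=0$ exactly when $\Lambda_w$ is nonconstant.

The argument used for vertical lines shows that $\Lambda_{(s,s)}$ is homogeneous of degree zero for all but finitely many $s$. A rational function of the form $f_1(X)+f_2(Y)$ that is homogeneous of degree zero is constant. So, if $\beta=0$, then $\Phi_0$ has finitely many zeros. In both cases, with $\mu(r)=\epsilon^{\Phi_0(s)}$ for $r=\epsilon^s$,
$$\sum_{r\le1}\mu(r)\lesssim L^\beta.\tag{14}$$

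**Step 2: lower bound.** For $\beta=0$, use (2). If $\beta=1$, then in some chart $\mathcal W$ contains a nonvertical open segment on which $w_1>0$ and both $\operatorname{val}_wN$ and $\operatorname{val}_wD$ are affine. On a compact subsegment $J$ of positive length, the forms $N_w$ and $D_w$ do not depend on $w$. The weights of the other monomials are larger by a uniform amount. So (5) converges to one function $\Lambda$, uniformly for $w\in J$ and locally uniformly where $D_w\ne0$.

The map $f(s)=e^{1-1/s}$ extends to a homeomorphism of $[0,1]$, and $f(F_{1/m})=e^{-mQ}=P^m+o(1)$. Hence
$$P^m(m^{-w_1}X,m^{-w_2}Y)\longrightarrow f(\Lambda(X,Y)).$$
Since $\Lambda$ depends on $X$ and $f$ is injective, this limit depends on $X$. One of its entries therefore pairs nontrivially with a test function $\alpha_1(X)\alpha_2(Y)$ supported in $\{D_w\ne0\}$, with $\int\alpha_1=0$.

There are $\asymp\log m$ weights in $J$ for which $r=m^{-w_1}$ is dyadic. For any character, the absolute values of the corresponding pairings sum to at most $C\sum_r|\widehat\alpha_1(r\omega_1)|\le C$. Thus $\kappa_m\gtrsim\log m$.

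**Step 3: estimates in cones.** Fix $\theta_0$ and write $\xi=\theta-\theta_0$. For each line through $\theta_0$, choose a chart having that line as its $x$-axis. Let $\rho$ be a root and $u=\operatorname{Re}\rho$. In a sufficiently narrow cone $|y|\le\eta x$, with $\eta\le1/2$, we have
$$|y-\rho|\asymp|y|+|\rho|.$$
This is immediate if $\operatorname{ord}u=1$ or $u=0$. Otherwise $b=\operatorname{ord}u$. Since nothing is admissible, $\operatorname{ord}(\rho-u)\le b$. Thus $|u|\lesssim|\operatorname{Im}\rho|$, and the estimate follows. The mirror chart gives the same conclusion for $x<0$.

By (3), in the double cone, $e_j(x,y)$ dominates the maximum of $|e_j|$ on the complex polydisc of radii $|x|,|y|$, up to a constant. By Cauchy's inequalities, it dominates each of its minimal monomials. So, in this cone,
$$|D|\asymp\epsilon^{\operatorname{val}_wD}\quad\text{when}\quad|x|\asymp r=\epsilon^{w_1},\quad|y|\asymp\delta=\epsilon^{w_2}.$$
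In the variables $x/r,x'/r,y/\delta,y'/\delta$, the derivatives of any germ $f$ are $O(\epsilon^{\operatorname{val}_wf})$. The quotient rule gives the following two bounds in these variables.

(a) Inside the cone, $\Box F_z$ has $C^2$ norm $O(\epsilon^{\Phi(w)})$.

(b) Call a closed set of directions *regular* if on it $e_j\asymp|\xi|^{\#Z_j}$ for all $j$. For two points in such a set at distance $\asymp r$ from $\theta_0$, the difference of the values of $F_z$ has $C^3$ norm $O(\mu(r))$.

The part of the cone where $|y|\ge\eta'|x|$ is regular, for every fixed $\eta'>0$.

**Step 4: upper bound.** For a function $h$ of one variable, define
$$\Delta_rh(x)=\psi(x/r)\big(h(x)-h(r)\big)+\phi(x/r)\big(h(r)-h(2r)\big).$$
Summation by parts gives
$$h(x)=h(2r_0)+\sum_{r\le r_0}\Delta_rh(x)\qquad(0<|x|\le r_0).\tag{15}$$

Fix a regular direction $\xi_*$, and let $B(\xi)=F_z(\theta_0+|\xi|\xi_*)$. Let $\chi$ be a fixed smooth cutoff with sufficiently small support around $\theta_0$. Applying (15) in the radial variable, with (b) and (14), gives $\|\chi B\|_A\lesssim L^\beta$.

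Finitely many of the open double cones cover all directions. Choose a smooth partition of unity subordinate to them, homogeneous of degree zero, in which each member $\Omega$ equals $1$ near the axis of its own cone. It remains to bound $\chi G$, where $G=\Omega(F_z-B)$.

In the chart of this cone, $G(x,2r_0)=0$ for $|x|\le2r_0$. Applying (15) in both variables gives, almost everywhere near the origin,
$$G(x,y)=G(2r_0,y)+\sum_{r,\delta\le r_0}\Delta^x_r\Delta^y_\delta G(x,y).$$

The first term, multiplied by $\chi$, has bounded Wiener norm. Indeed, $\xi_2\in\mathbb Z^2$, so Lemma 1 applies to $F_z(2r_0,\cdot)$. The function $\Omega(2r_0,\cdot)$ is a fixed bump, and $B$ is bounded in $C^2$ on its support.

Each other term is supported in $[-2r,2r]\times[-2\delta,2\delta]$. It is a sum of four products of rescaled fixed cutoffs with mixed differences of $G$, taken at $|x|,|x'|\asymp r$ and $|y|,|y'|\asymp\delta$. There are three cases.

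- If $\delta/r$ exceeds a large constant, the term vanishes.
- If $\delta\asymp r$, its Wiener norm is $O(\mu(r))$, by (b).
- If $\delta/r$ is below a small constant, then $\Omega=1$ at all points involved, so $\Box G=\Box F_z-\Box B$. By (a) and (b), the Wiener norm is $O(\epsilon^{\Phi(w)}+(\delta/r)\mu(r))$.

By (13) and (14), these bounds sum to $O(L^\beta)$. Compactness of $\mathbb T^2$ and (6) give $\kappa_m\lesssim(\log m)^\beta$. The statement about $s_t$ follows from (1), for every $\gamma$. ∎

### E. Proof of Corollary 1

The $e_j$ depend only on the singular values of $E$, which proves the first two statements. If $c=1$, then $\nu_1=q_1$ is concave and $q_1(0)=0$. So $a/q_1(a)$ is nondecreasing, while $(a-b)/a$ is strictly increasing. Hence $g_{u,1}$ is strictly increasing and is not constant on any interval. ∎

### F. Proof of Theorem 3

All five densities satisfy $0\preceq E\preceq I$ and $\sigma=1$, so $Q=(I-E)(I+E)$.

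*Filter $E_1$.* We have $E_1=1-h^2$, where
$$h=\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2-\tfrac12\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2 .$$
At a smooth point of nonzero curvature of $\tan\frac{\theta_1}2\tan\frac{\theta_2}2=2$, the function $e_1$ has a double real root with $b=2$. Thus $g_{u,1}(a)=(a-2)/(4a)\to1/4$. Theorem 1 gives the matching upper bound.

*Filter $E_2$.* The peaks are the points where $\cos\theta_1=\cos\theta_2=0$. At each of them, $e_1$ has two conjugate roots, with real part of order $b$ and imaginary part of order $A$. So $g_{u,1}(a)=(a-b)/(4a)$ for $b<a\le A$, and $\beta=0$.

*Filter $E_3$.* Here $e_2$ is $f_2^4$ times a positive function. With $h=2f_2^2+\cos^8\theta_1$,
$$e_1=\tfrac29h-\tfrac1{81}(h^2-2f_2^4).$$
At a zero of $f_2$ where $\cos\theta_1\neq0$, the set $Z_1$ is empty and each root of $e_2$ has multiplicity at least four. So $\nu_2(a)\ge4a$ for admissible $a$, and $g_{u,2}<1/8$.

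Where $\cos\theta_1=\cos\theta_2=0$, the curve $f_2=0$ is a ridge $u$ with $b=2$. The two roots of $e_1$ are $u\pm ix^4/\sqrt2+o(x^4)$. Hence $q_1(a)=2\min(a,4)$ and $q_2(a)=4a$. Both ratios equal $(a-2)/(4a)\le1/8$ for $2<a\le4$, and
$$g_{u,2}(a)=\frac{a-2}{2(4a-8)}=\frac18\qquad(a\ge4).$$
The real part of the roots of $e_1$ gives the same ratios on its admissible ranges. Thus $\gamma=1/8$ and $\beta=1$.

*Filters $E_4$ and $E_5$.* The function $1-v^*v/8=\frac12+\frac14(\cos\theta_1+\cos\theta_2)$ has nonnegative coefficients with sum one. So $\kappa_m=1$ for $E_4$, and its exponent $\gamma$ is zero. The density $E_5$ has the same singular values, so it also has $\gamma=0$. At the origin, for $0<s<1/2$, its limit (5) is
$$\Lambda_{(s,s)}=\frac1{X^2+Y^2}\begin{pmatrix}Y^2&-XY\\-XY&X^2\end{pmatrix}.$$
All these weights are mixed, so $\beta=1$. ∎
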